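# FEWER MINIMUM CUTS FOR SOME 0-1 FRACTIONAL PROGRAMS WITH INTEGER DATA, AND APPLICATIONS TO THE DENSITY OF A GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Picard and Queyranne maximize a ratio $f/g$ of two suitably signed polynomials in $n$ binary variables with at most $n$ minimum cuts. For integer coefficients, later work gives $O(L)$ cuts, where $L$ is the natural logarithm of $fg$ at the all-ones vector. We lower the count to $\min\{n,(1+o(1))L/\ln L\}$. One cut may treat several copies of a reduced problem, whose total numerator and denominator do not exceed the original ones. For an unweighted simple graph, this gives the exact density with $O(\log n/\log\log n)$ calls to an arbitrary maximum flow routine, each on a network no larger than the usual one. The bound is optimal, including its leading constant, among deterministic strategies that learn about the graph only through parametric cuts on the whole node set or on earlier solutions. We also show that the original algorithm, started at the whole node set, needs $3\log_{27/4}n+O(1)$ cuts on unweighted simple graphs in the worst case.

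## 1. INTRODUCTION

Identify 0-1 vectors with subsets of $V=\{1,\dots,n\}$. This paper concerns the problem

$$\text{(F)}\qquad \max_{\emptyset\ne X\subseteq V} z(X)=\frac{f(X)}{g(X)},\qquad f(X)=\sum_{S\in\mathcal A,\ S\subseteq X}a_S,\qquad g(X)=\sum_{T\in\mathcal B,\ T\subseteq X}b_T .$$

Here $\mathcal A$ and $\mathcal B$ are nonempty families of nonempty sets, $a_S>0$, $b_T\le0$ when $|T|\ge2$, and $g(X)>0$ when $X\neq\emptyset$. These are the sign conditions of Picard and Queyranne [13]. We assume throughout that the coefficients are integers, and put

$$L=\ln\big(f(V)g(V)\big).$$

For $\lambda>0$ let $h(\lambda)=\max_{X\subseteq V}(f(X)-\lambda g(X))$. The function $f-\lambda g$ is supermodular, so it has a smallest maximizer $X(\lambda)$. This set is nonempty exactly when some set has ratio above $\lambda$, and then $z(X(\lambda))>\lambda$.

Maximizing $f-\lambda g$ over the subsets of a set $Y$ is a selection problem [16]. Its network $N(Y,\lambda)$ has a source, a sink, and a node for each element and each nonlinear monomial inside $Y$. A maximum flow gives the minimum cut with smallest source side, and hence the smallest maximizer. This is $X(\lambda)$ whenever $X(\lambda)\subseteq Y$. If several such networks are glued at the source and the sink, one minimum cut solves them all.

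Picard and Queyranne apply Dinkelbach's iteration [5] to (F). They prove that its solutions are nested, so that $n$ cuts suffice. Goldberg [7] finds the density of an unweighted graph by bisection, with $O(\log n)$ cuts. The analyses of Matsui, Saruwatari and Shigeno [12] and of Radzik [14] give $O(L)$ Dinkelbach iterations. Radzik has a better bound when $g(X)=|X|$ and the data are very large, but it is still of order $\log n$ for polynomially bounded data. The recent accounts [8, 9] quote the linear and logarithmic counts, and we know of no earlier $o(\log n)$ count, even for unweighted graphs. Gallo, Grigoriadis and Tarjan [6] obtain a different kind of bound: the whole sequence is solved within the time bound of one push-relabel run. That result, like its pseudoflow analogue (see [8]), depends on the flow algorithm used.

Section 2 gives an algorithm for (F) with at most $\min\{n,(1+o(1))L/\ln L\}$ cuts, some of them on glued networks. Section 3 gives two extensions. Section 4 shows that for unweighted graphs the glued networks are no larger than $N(V,\lambda)$, and that $o(\log n)$ cuts of this size still suffice for integer edge weights up to $n^{o(1)}$. It also proves matching lower bounds for the class of strategies defined in 4.3, and finds the worst case of the original algorithm on simple uniform hypergraphs.

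Several ingredients are borrowed. Lemma 1 is the nesting property of [13], and Lemma 2 is a symmetric form of Radzik's inequality [14]. Testing a value beyond the Dinkelbach iterate is the look-ahead idea of Dadush, Koh, Natura and Végh [4]. Gluing small flow problems into one is a standard device, used for instance in [11].

## 2. A 0-1 FRACTIONAL PROGRAM WITH INTEGER DATA

**LEMMA 1:** If $0<\lambda<\mu$, then $X(\mu)\subseteq X(\lambda)$.

**PROOF:** Let $A=X(\lambda)$, $B=X(\mu)$ and $u_\lambda=f/\lambda-g$. Since $f$ is nondecreasing and $u_\lambda$ is supermodular,

$$u_\mu(B)-u_\mu(A\cap B)\le u_\lambda(B)-u_\lambda(A\cap B)\le u_\lambda(A\cup B)-u_\lambda(A)\le0 .$$

Thus $A\cap B$ maximizes $u_\mu$, and $B\subseteq A$. #

Call a nonempty set $Y$ *safe* if $X(\lambda)\subseteq Y$ for all $\lambda\ge z(Y)$. The set $V$ is safe, and by Lemma 1 so is every nonempty $X(\mu)$. We measure progress by

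$$\Psi(Y)=\max_{X\subseteq V}\big(f(X)g(Y)-f(Y)g(X)\big)=g(Y)\,h(z(Y)).$$

This is a nonnegative integer, and it vanishes exactly when $Y$ solves (F). Also $\Psi(V)\le e^L$.

Suppose that $Y$ is safe, $\lambda\ge z(Y)$ and $Y'=X(\lambda)\ne\emptyset$. Then $Y'\subseteq Y$ and $z(Y')>z(Y)$. As $f$ is nondecreasing and $h$ is nonincreasing, it follows that

$$Y'\subsetneq Y,\qquad f(Y')\le f(Y),\qquad g(Y')<g(Y),\qquad \Psi(Y')\le\Psi(Y).\tag{1}$$

The *basic sequence* is that of [13], started at $V$. It is defined by $X^0=V$ and $X^{k+1}=X(z(X^k))$. Let $X^K$ be its last nonempty term, so that the sequence takes $K+1$ cuts. Write $f_k,g_k,\Psi_k$ for the values at $X^k$. For $k<K$ we have $\Psi_k=f_{k+1}g_k-f_kg_{k+1}\ge1$.

**LEMMA 2:** Let $s$ stand for either $f$ or $g$. For $1\le k<K$,

$$\Psi_k\,s_{k-1}\le\Psi_{k-1}\,(s_k-s_{k+1}).$$

**PROOF:** Let $D=f_{k+1}g_{k-1}-f_{k-1}g_{k+1}$. Expanding the products gives $\Psi_{k-1}s_{k+1}+\Psi_ks_{k-1}=Ds_k$ for both choices of $s$. By the definition of $\Psi$, we have $D\le\Psi_{k-1}$. #

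Put $\varepsilon_k=1-f_{k+1}/f_k$ for $1\le k<K$. Since $f_k\le f_{k-1}$, the lemma gives $0<\varepsilon_k<1$ and

$$1\le\Psi_k\le e^L\,\varepsilon_1\cdots\varepsilon_k\qquad(0\le k<K).\tag{2}$$

So $\Psi$ falls quickly as long as the sets shrink slowly. Once they have shrunk, there is room to test many values of $\lambda$ in one network. We now choose these values.

Let $p=2^\ell\ge2$ and

$$J=\{0,1,\dots,p-1\}\ \cup\ \{2^ab:\ 0\le a<\ell,\ p\le b<2p\}\ \cup\ \{p^2\},$$

where $a$ and $b$ are integers. This set has $t=(\ell+1)p+1$ elements. The successor in $J$ of an element $j<p^2$ is at most $j+\max(1,j/p)$.

**LEMMA 3:** Let $Y$ be safe and not optimal, and let $\Phi\ge\Psi(Y)$. Put

$$\lambda_j=z(Y)+j\delta\quad(j\in J),\qquad \delta=\frac{\Phi}{p\,g(Y)^2}.\tag{3}$$

Let $j$ be the largest element of $J$ with $X(\lambda_j)\ne\emptyset$, and let $Y'=X(\lambda_j)$. Then $\Psi(Y')\le\Phi/p$.

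**PROOF:** The index $j$ exists because $X(\lambda_0)\neq\emptyset$. Let $\gamma=g(Y)$ and $\gamma'=g(Y')$, so that $\gamma'<\gamma$ by (1). From $z(Y')>\lambda_j$ we get

$$\Psi(Y')\le\gamma'h(\lambda_j)\qquad\text{and}\qquad j\delta\gamma'\le f(Y')-\lambda_0\gamma'\le h(\lambda_0)\le\Phi/\gamma .$$

If $j=p^2$, the second chain gives $\gamma'\le\gamma/p$. Hence $\Psi(Y')\le\gamma'h(\lambda_0)\le\Phi/p$.

If $j<p^2$, no set has a ratio above the next tested value. Therefore

$$h(\lambda_j)=\gamma'(z(Y')-\lambda_j)\le\gamma'\delta\max(1,j/p).$$

So $\Psi(Y')$ is at most the larger of $\gamma'^2\delta$ and $\gamma'(j\delta\gamma')/p$. Both are at most $\Phi/p$. #

**ALGORITHM** (with parameters $p$ and $R\ge t$):

(0) Set $Y=V$.

(1) Compute $Y'=X(z(Y))$ in $N(Y,z(Y))$. If $Y'=\emptyset$, return $Y$. Otherwise set $\Phi=f(Y')g(Y)-f(Y)g(Y')$ and then $Y=Y'$. Repeat this step if $f(Y)>f(V)/R$, and go to step (2) if not.

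(2) If $\Phi=0$, return $Y$. Otherwise glue the $t$ networks $N(Y,\lambda_j)$ for the values (3), and compute all the sets $X(\lambda_j)$ with one minimum cut. If $X(\lambda_0)=\emptyset$, return $Y$. Otherwise replace $Y$ by the last nonempty $X(\lambda_j)$, replace $\Phi$ by $\lfloor\Phi/p\rfloor$, and repeat this step.

**ILLUSTRATION:** On the ten-node graph of [13, Section 4.1], the basic sequence has $(f,g)=(13,10),(10,7),(6,4)$ and $\Psi=9,2,0$. Apply Lemma 3 with $Y=V$, $\Phi=9$ and $p=2$. The tested values are $1.3,\ 1.345,\ 1.39,\ 1.435,\ 1.48$. The last one already returns the optimal four-node set.

**THEOREM 4:** The algorithm solves (F), with integer coefficients, using at most

$$\min\Big\{\,n,\ \ \frac{L}{\ln p}+p\ln R+3\,\Big\}$$

minimum cuts. Each cut is taken either in a single network $N(Y,\lambda)$, or in $t$ glued networks on a set $Y$ with

$$f(Y)\le f(V)/R\qquad\text{and}\qquad g(Y)\le g(V)/R.\tag{4}$$

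For large $L$, take for $p$ the largest power of two not exceeding $L/\ln^3L$, and take $R=t$. The number of cuts is then at most $\min\{n,(1+o(1))L/\ln L\}$.

**PROOF:** The current set $Y$ is always safe. On entering step (2) we have $\Phi\ge\Psi(Y)$ by (1). Lemma 3 and the integrality of $\Psi$ preserve this inequality. Hence the returned set is optimal. Every cut but the last replaces $Y$ by a nonempty proper subset, so there are at most $n$ cuts.

The first inequality in (4) holds on entering step (2), and it persists by (1). The second follows from it because $z(Y)\ge z(V)$.

Step (1) follows the basic sequence. Let $X^k$ be the last nonempty term that it reaches. If $k=0$, only one cut is made. Otherwise $f_{k-1}>f(V)/R$, and so

$$\sum_{i=1}^{k-2}\varepsilon_i\le\sum_{i=1}^{k-2}\ln\frac{f_i}{f_{i+1}}\le\ln R .$$

At most $p\ln R$ of these $\varepsilon_i$ exceed $1/p$. By (2), $\Psi_{k-1}\le e^Lp^{-(k-2-p\ln R)}$, that is,

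$$k+\log_p\Psi_{k-1}\le \frac{L}{\ln p}+p\ln R+2 .$$

After its first $k$ cuts, the algorithm either makes one final cut in step (1) or enters step (2) with $\Phi=\Psi_{k-1}\ge1$. In both cases at most $1+\log_p\Psi_{k-1}$ cuts remain. This proves the bound.

For the stated parameters, $\ln p=(1-o(1))\ln L$ and $p\ln t=O(L/\ln^2L)$. #

The numbers involved stay small. Every tested value is a fraction with numerator at most $2p^2f(V)g(V)$ and denominator at most $p\,g(V)^2$.

Note that (4) bounds the glued problem in the values of $f$ and $g$. For arbitrary coefficients it need not bound the number of nodes. The applications below are cases in which it bounds the actual size.

## 3. EXTENSIONS

The proofs in Section 2 use only the following properties. Both functions are integer-valued and vanish at $\emptyset$. The function $f$ is nonzero, nondecreasing and supermodular. The function $g$ is submodular and positive on nonempty sets. Theorem 4 therefore holds for any such pair, with each cut replaced by a submodular minimization that returns the smallest minimizer.

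Take in particular $g(X)=|X|$, which is the densest supermodular set problem of [2]. Then (4) gives $t|Y|\le n$, so step (2) minimizes a direct sum of $t$ functions on at most $n$ elements in all. For integer-valued $f$, the problem is thus solved by $(1+o(1))L/\ln L$ minimizations on at most $n$ elements, where $L=\ln(nf(V))$.

The same saving appears in the total size of the problems met by the basic sequence, provided that $X^{k+1}$ is computed inside $X^k$.

**PROPOSITION 5:** As $L\to\infty$, $\ \sum_{k=0}^Kf_k\le(1+o(1))\,f(V)\,L/\ln L$.

**PROOF:** We may assume $K\ge1$. Choose $p$ as in Theorem 4 and consider the indices $1\le k<K$. By (2), at most $L/\ln p$ of them have $\varepsilon_k\le1/p$, and each contributes at most $f(V)$. Every other one has $f_k<p(f_k-f_{k+1})$, so together these contribute at most $pf(V)$. The indices $0$ and $K$ add at most $2f(V)$. #

## 4. APPLICATIONS

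### 4.1 The Density of a Graph

Take a simple graph with $n$ nodes, $m\ge1$ edges, and edge weights in $\{1,\dots,U\}$. Let $f(X)$ be the weight of the edges inside $X$, and let $g(X)=|X|$. The optimum of (F) is the *density* of the graph. The network $N(V,\lambda)$ has $m+n+2$ nodes and $3m+n$ arcs.

**THEOREM 6:** The density and a densest subgraph can be found with

(i) at most $(1+o(1))\ln(mn)/\ln\ln(mn)$ minimum cuts, if $U=1$;

(ii) $O(\ln n/\ln\Lambda)$ minimum cuts, where $\Lambda=\ln n/\ln U$, if $2\le U\le n^{1/3}$.

Every network used has at most $m+n+2$ nodes and $3m+n$ arcs, and its capacities are integers bounded by a polynomial in $n$. The remaining work is $O(m+n)$ operations per cut.

**PROOF:** Take $R=tU$. By (4), a set $Y$ used in step (2) has at most $n/t$ nodes and spans at most $f(Y)\le mU/R=m/t$ edges. This bounds the size of the glued network and the work of building it. The capacities become integers on clearing the common denominator of the tested values. Infinite capacities can be replaced by a number exceeding the sum of the finite ones.

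If $U=1$, then $L=\ln(mn)$, and (i) is Theorem 4.

For (ii), we have $L\le4\ln n$ and $3\le\Lambda\le\log_2n$. Take for $p$ the power of two in $[\sqrt\Lambda,2\sqrt\Lambda)$. Then $L/\ln p=O(\ln n/\ln\Lambda)$. Also $t\le2p^2\le8\Lambda$, so

$$p\ln R\le2\sqrt\Lambda\,\ln(8\Lambda)+\frac{2\ln n}{\sqrt\Lambda}=O\Big(\frac{\ln n}{\ln\Lambda}\Big).\qquad\#$$

The count is $o(\log n)$ whenever $U=n^{o(1)}$. The count in (i) also holds for unweighted $r$-uniform hypergraphs, by the same proof, on networks with at most $(r+1)m+n$ arcs.

### 4.2 Graphs with Prescribed Parametric Solutions

Our lower bounds come from choosing integer points in the plane and turning them into graphs. The first lemma does the second task. Balanced graphs of prescribed size are classical [15], and the certificate by loads is the dual of Charikar's linear program [1].

Let $(n_i,e_i)$, $0\le i\le K$, be integer pairs with $n_0>\dots>n_K>0$, and put $n_{K+1}=e_{K+1}=0$. Let $T_i=\{1,\dots,n_i\}$. The *layer* $T_i\setminus T_{i+1}$ has size $\nu_i=n_i-n_{i+1}$ and *slope* $\rho_i=(e_i-e_{i+1})/\nu_i$.

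**LEMMA 7:** Let $r\ge2$. Suppose that $\rho_0<\dots<\rho_K$ and

$$2\le\rho_i\le\binom{\lceil\nu_i/2\rceil-1}{r-1}-1\qquad(0\le i\le K).\tag{5}$$

Then there is a connected simple $r$-uniform hypergraph on $T_0$ whose edge count $f$ satisfies $f(T_i)=e_i$ for all $i$ and has the following property. For all $j$ and $\lambda$, the smallest maximizer of $f(X)-\lambda|X|$ over $X\subseteq T_j$ is the union of the layers $i\ge j$ with $\rho_i>\lambda$. In particular the density is $\rho_K$.

**PROOF:** Consider one layer, of size $\nu$ and slope $q+c/\nu$, where $q\ge2$ and $0\le c<\nu$ are integers. Identify it with $\mathbb Z_\nu$. A *pattern* is a set $\{0,a_1,\dots,a_{r-1}\}$ of integers with $0<a_1<\dots<a_{r-1}<\nu/2$. A translate $v+Q$ of a pattern determines both $Q$ and its *anchor* $v$, since $v$ follows the only cyclic gap longer than $\nu/2$.

By (5) there are distinct patterns $Q_1,\dots,Q_{q+1}$ with $Q_1=\{0,1,\dots,r-1\}$. Take as edges all translates of $Q_1,\dots,Q_q$. Add the $c$ translates $v+Q_{q+1}$ for which $\chi_v=\lfloor vc/\nu\rfloor-\lfloor(v-1)c/\nu\rfloor$ equals $1$.

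Each edge distributes one unit of load among its nodes. Let $\omega_v$ be the fractional part of $vc/\nu$. The edge $v+Q_1$ gives $\omega_v$ to $v$ and $1-\omega_v$ to $v+1$. Every other edge gives its unit to its anchor. Node $v$ receives

$$(q-1)+\chi_v+\omega_v+(1-\omega_{v-1})=q+c/\nu .$$

Build every layer in this way. The translates of $Q_1$ make each layer connected. For each $i<K$, choose one translate of $Q_2$ in layer $i$, keep its anchor, and replace its other nodes by $r-1$ nodes of layer $i+1$. This connects the layers and changes no load.

Let $\rho(v)$ be the slope of the layer containing $v$. The loads show that

$$f(X)-\lambda|X|\le\sum_{v\in X}(\rho(v)-\lambda),$$

with equality for $\emptyset$ and for each $T_i$. The smallest maximizer of the right side within $T_j$ is $\{v\in T_j:\rho(v)>\lambda\}$, which is one of these sets. It is therefore also the smallest maximizer of the left side. #

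The integer points must lie in very thin regions. We find them near lines of badly approximable slope. Let $\mathbb B$ be the set of infinite continued fractions $[a_0;a_1,a_2,\dots]$ with $a_0\in\mathbb Z$ and $a_i\in\{1,2\}$ for $i\ge1$. The next lemma follows from the standard properties of convergents [10].

**LEMMA 8:** Let $\theta\in\mathbb B$.

(a) If $I,I'$ are closed intervals with $|I|\ge1$ and $|I|\,|I'|\ge9$, there are integers $u\in I$ and $v$ with $\theta u-v\in I'$.

(b) For every $\delta>0$ there is $\theta'\in\mathbb B$ with $\delta/144\le|\theta-\theta'|\le\delta$.

**PROOF:** The denominators of the convergents satisfy $q_0=1$ and $q_{i+1}\le3q_i$.

(a) Take a convergent $a/q$ with $q\le|I|<3q$. Then $|\theta-a/q|<1/q^2$, and $I$ contains consecutive integers $u_0+i$, $0\le i<q$. Each $\theta(u_0+i)$ is within $1/q$ of $\theta u_0+ia/q$. Modulo $1$, the latter numbers fill a translate of $\frac1q\mathbb Z$. Since $|I'|>3/q$, some point of this translate lies in $I'$ at distance at least $1/q$ from both ends. This gives $u$ and $v$.

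(b) If $\delta\ge1$, take $\theta'=\theta+\lfloor\delta\rfloor$. Otherwise take the least $i$ with $q_i^2\ge1/\delta$. Then $i\ge1$ and $q_i^2<9/\delta$. Obtain $\theta'$ by switching $a_{i+1}$ between $1$ and $2$. The two complete quotients $\xi,\xi'$ of index $i+1$ lie in $(1,3)$ and differ by $1$. Hence

$$|\theta-\theta'|=\frac1{(q_i\xi+q_{i-1})(q_i\xi'+q_{i-1})}\in\Big[\frac1{16q_i^2},\frac1{q_i^2}\Big].\qquad\#$$

### 4.3 Optimality among Parametric Strategies

A *parametric strategy* is a deterministic procedure that is given $n$, $U$ and $f(V)$, and must announce the density. Its only other information comes from questions $(Y,\lambda)$, where $\lambda$ is arbitrary and $Y$ is either $V$ or an earlier nonempty answer. The answer is the smallest maximizer $X\subseteq Y$ of $f(X)-\lambda|X|$, together with $f(X)$. The *cost* of the question is the number of edges inside $Y$.

Bisection, the basic sequence, its look-ahead variant and our algorithm are all parametric strategies. A cut in glued networks counts as several questions. If the glued network has at most $m$ edge nodes, these questions cost at most $m$ in all.

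**LEMMA 9:** Let $0<\eta\le1/8$, $d\ge4$ and $K\ge1$. Put $n'=(1-2\eta)^Kn$ and $\delta_j=\frac{\eta d}{6}\big(\frac{\eta}{2000}\big)^j$, and assume that

$$\eta n'\ge6d\qquad\text{and}\qquad\eta\,\delta_K\,n'^2\ge18.\tag{6}$$

Then every parametric strategy asks at least $K$ questions on some graph given by Lemma 7 with $r=2$, having $n_0=n$, all slopes in $[d/2,2d]$, $n_K\ge n'$ and $e_K\ge(1-2\eta)^Ke_0$.

**PROOF:** We choose the pairs $(n_j,e_j)$ as the questions arrive. With them we choose numbers $\theta_j\in\mathbb B$ such that

$$\delta_j\le\theta_j-e_j/n_j\le2\delta_j.\tag{7}$$

Start with $n_0=n$ and $\theta_0\in\mathbb B\cap[d,d+1]$. A suitable integer $e_0$ exists because $\delta_0n\ge1$.

Let $j<K$, and let $\lambda$ be the value in question number $j+1$. By Lemma 8(b) there is $\theta'\in\mathbb B$ with $\delta_j/288\le|\theta_j-\theta'|\le\delta_j/2$. Choose $\theta_{j+1}\in\{\theta_j,\theta'\}$ so that

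$$|\lambda-\theta_{j+1}|\ge\delta_j/576.\tag{8}$$

By (6) and Lemma 8(a), there are integers $n_{j+1},e_{j+1}$ with

$$(1-2\eta)n_j\le n_{j+1}\le(1-\eta)n_j,\qquad \delta_{j+1}n_j\le\theta_{j+1}n_{j+1}-e_{j+1}\le\tfrac32\delta_{j+1}n_j .$$

Since $n_{j+1}\ge\frac34n_j$, (7) holds for $j+1$.

We next locate the slopes, whatever choices are made later. By (7), $\theta_{j+1}n_j-e_j$ lies between $\frac12\delta_jn_j$ and $\frac52\delta_jn_j$. Subtracting $\theta_{j+1}n_{j+1}-e_{j+1}$ shows that $\nu_j(\theta_{j+1}-\rho_j)$ lies between $\frac14\delta_jn_j$ and $\frac52\delta_jn_j$. As $\eta n_j\le\nu_j\le2\eta n_j$, we obtain

$$\delta_j\le\theta_{j+1}-\rho_j\le\frac{5\delta_j}{2\eta}\qquad(j<K).\tag{9}$$

Moreover $|\rho_K-\theta_K|\le2\delta_K$ by (7), and $|\theta_i-\theta_j|\le\frac12\sum_{l\ge j}\delta_l\le\delta_j$ for $i\ge j$. Hence

$$|\rho_i-\theta_j|\le3\delta_j/\eta\qquad(0\le j\le i\le K).$$

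For $j=0$ this puts all slopes in $[d/2,2d]$. Every layer has at least $\eta n'\ge6d$ nodes, so (5) holds with $r=2$. Applied to $j+1$, the same estimate gives

$$|\rho_i-\theta_{j+1}|\le3\delta_j/2000<\delta_j/576\qquad(i>j).\tag{10}$$

By (9) and (10) the slopes increase strictly, so Lemma 7 applies to every completed sequence.

By (8) and (10), all slopes $\rho_i$ with $i>j$ lie strictly on the same side of $\lambda$ as $\theta_{j+1}$. By induction, the set $Y$ in question $j+1$ is one of $T_0,\dots,T_j$. Lemma 7 now shows that the answer is one of $\emptyset,T_0,\dots,T_{j+1}$, and that neither it nor its value depends on later choices. We give this answer.

Suppose that the strategy stops after $j<K$ questions. Both choices of $\theta_{j+1}$ can be completed to graphs consistent with all answers. By (10) these graphs have different densities, so the strategy is wrong on one of them.

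Finally, $n_K\ge n'$ by construction, and $e_K/n_K\ge e_0/n$ gives the bound on $e_K$. #

**THEOREM 10:** Fix a parametric strategy and let $n$ be large. In each case below there is a connected simple graph on $n$ nodes with the stated property, where $m$ is its number of edges.

(i) Given $4\le d\le n/\ln^2n$: the graph is unweighted, $dn/2\le m\le2dn$, and the total cost is at least $(1-o(1))\,m\ln(mn)/\ln\ln(mn)$.

(ii) Given an integer $2\le U\le n^{1/3}$: the weights lie in $\{1,U\}$, and the total cost is $\Omega(m\ln n/\ln\Lambda)$, where $\Lambda=\ln n/\ln U$.

(iii) The graph is unweighted, and the number of questions is $\Omega(\log n)$.

**PROOF:** In the graphs of Lemma 9, every set $Y$ occurring in a question contains $T_K$.

(i) Put $L'=\ln(dn^2)$, $\eta=1/L'$ and $K=\lfloor(L'-3\ln L')/\ln(2000L')\rfloor$. Then $K\eta\to0$, so $n'=(1-o(1))n$. The first condition in (6) follows from $L'\le3\ln n$. The second follows from $\eta\delta_Kn^2\ge L'/6$. Each of the $K$ questions costs at least $e_K=(1-o(1))m$, and $L'=\ln(mn)+O(1)$.

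(ii) Put $d=4$, $\eta=1/(8\Lambda)$ and $K=\lfloor\ln n/(10\ln\Lambda)\rfloor$. Since $\Lambda\ge3$,

$$(\eta/2000)^K\ge1/n\qquad\text{and}\qquad(1-2\eta)^K\ge e^{-3\eta K}\ge1/U .$$

Thus $n'\ge n^{2/3}$, and (6) holds because $1/\eta=O(\log n)$.

Modify the construction of Lemma 7 as follows. Give weight $U$ to the edges anchored in the layers $i<K$. Build the last layer from $Ue_K$ edges of weight $1$, which (5) allows because $U\rho_K\le8n^{1/3}$. All loads are multiplied by $U$. A question $(Y,\lambda)$ is therefore answered as $(Y,\lambda/U)$ was, with its value multiplied by $U$, and $K$ questions are still needed. Since $Ue_K\ge e_0$, at least half of the edges lie inside $T_K$. Each question costs at least $m/2$.

(iii) Put $d=4$, $\eta=1/8$ and $K=\lfloor(\ln n)/10\rfloor$. Then $n'\ge n^{0.9}$ and $(\eta/2000)^K\ge1/n$, so (6) holds. #

Consider parametric strategies whose networks have at most $m$ edge nodes. Among these, Theorem 6(i) has the best possible leading constant, and Theorem 6(ii) has the best possible order. By (iii), no parametric strategy reaches $o(\log n)$ cuts while testing one value of $\lambda$ per cut. By (i) and Proposition 5, the basic sequence on nested sets has asymptotically optimal worst-case total cost on unweighted graphs.

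### 4.4 The Worst Case of the Basic Sequence

For $r\ge2$ put $H_r=\ln(r+1)-\frac r{r+1}\ln r$. The maximum of $x^r(1-x)$ on $[0,1]$ is $e^{-(r+1)H_r}$.

**THEOREM 11:** Fix $r\ge2$. Over unweighted simple $r$-uniform hypergraphs with at most $n$ nodes, the largest number of cuts made by the basic sequence for the density is

$$\frac{\ln n}{H_r}+O(1),$$

where the constant depends only on $r$. The same holds over connected ones. For graphs this is $3\log_{27/4}n+O(1)$, or about $1.089\log_2n$.

**PROOF:** *Upper bound.* Assume $K\ge2$, and put $x_k=g_{k+1}/g_k\in(0,1)$ for $0\le k<K$. Lemma 2 with $s=g$ reads $\Psi_k\le\Psi_{k-1}x_{k-1}(1-x_k)$. As the hypergraph is simple, $z(X^K)\le g_K^{\,r-1}$. Therefore

$$\Psi_0\le f_1g_0\le z(X^K)\,g_0^2\le n^{r+1}\prod_{k=0}^{K-1}x_k^{r-1}.$$

Multiply these inequalities and discard some factors smaller than $1$. This gives

$$1\le\Psi_{K-1}\le n^{r+1}\prod_{k=1}^{K-2}x_k^r(1-x_k)\le n^{r+1}e^{-(r+1)H_r(K-2)} .$$

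Hence $K+1\le\ln n/H_r+3$.

*Lower bound.* Let $K\ge1$ and $x=r/(r+1)$. We shall choose a small $\beta>0$ and then a large $C'\ge1/\beta$, both depending only on $r$. Put

$$C=9/\beta^2,\qquad s=C'r^{K/(r+1)},\qquad\sigma=C/s^2,\qquad d=2+2\sigma r^{K+1},$$

and take $\theta\in\mathbb B\cap[d,d+1]$. By Lemma 8(a), for $0\le i\le K$ there are integers $N_i,E_i$ and reals $\alpha_i,\alpha_i'\in[0,\beta]$ with

$$N_i=s(x^{-i}+\alpha_i),\qquad\theta N_i-E_i=\frac Cs\big((r+1)^i-r^i+\alpha_i'r^i\big).$$

We use the pairs $(n_{K-i},e_{K-i})=(N_i,E_i)$, so that $i$ numbers the layers from the inside. For $\beta\le1/(2r)$, every layer has at least $s/(2r)$ nodes.

Write $E_i/N_i=\theta-\sigma\varphi_i$, and write the slope of layer $i$ as $\theta-\sigma\psi_i$. Then $\psi_0=\varphi_0\in[0,\beta]$. For $i\ge1$, direct substitution gives

$$\varphi_i=r^i\big(1-x^i+O(\beta x^i)\big),\qquad\psi_i=r^{i+1}\Big(1-\big(1-\tfrac1r\big)x^{i-1}+O(\beta x^i)\Big),$$

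with constants depending only on $r$. The inequality $1-1/r>x^2$ is equivalent to $r^2>r+1$, and so holds for $r\ge2$. We can therefore fix $\beta$, independently of $K$, so that

$$\psi_i<\varphi_{i+1}\quad(0\le i<K)\qquad\text{and}\qquad\psi_i\le2r^{i+1}\quad(0\le i\le K).$$

Now $\varphi_{i+1}$ is an average of $\psi_0,\dots,\psi_{i+1}$ with positive weights. It follows by induction that

$$0\le\psi_0<\varphi_1<\psi_1<\varphi_2<\dots<\varphi_K<\psi_K.\tag{11}$$

Thus the slopes increase inward and lie in $[2,d+1]$. We have

$$d+1=3+2Cr\,s^{r-1}/C'^{\,r+1}.$$

For large $s$, the right side of (5) is at least $c\,s^{r-1}$ with $c=c(r)>0$. Since $s\ge C'$, condition (5) holds once $C'$ is large enough.

Take the hypergraph of Lemma 7. By (11), the basic sequence passes from the union of layers $0,\dots,i+1$ to the union of layers $0,\dots,i$. It therefore makes $K+1$ cuts. The number of nodes is $N_K\le2sx^{-K}=2C'e^{KH_r}$. Choosing the largest $K$ for which this is at most $n$ completes the proof. #

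## CONCLUSION

With integer data, the nested solutions of (F) either approach the optimum quickly or leave room to test many parameters in one network. This lowers the number of minimum cuts from $O(L)$ to $(1+o(1))L/\ln L$, and gives the density of an unweighted simple graph with $O(\log n/\log\log n)$ cuts of the usual size.

The saving applies to any flow routine. It does not improve the time bound of [6], and it is absorbed by the $m^{o(1)}$ factor of the almost-linear flow algorithm [3]. For real coefficients we do not improve the bound $n$. Our lower bounds concern parametric strategies only, and it remains open whether linear-time inspection of the graph between cuts can reduce their number further.
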